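# A Short Proof of the Free Energy Formula for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliott, Urdshals, Quarel, Farrugia-Roberts and Murfet showed that the local learning coefficient of the regret controls the free energy and the expected total loss of a Gibbs posterior over policies. Their proof adapts Watanabe's empirical process theory to a resolution of singularities and then invokes his free energy and WBIC theorems. We give a short proof that uses none of these results. Its main step is a fact about power series: a random analytic function that is dominated in the mean by a given function is locally dominated by it pathwise. This lets us replace the empirical regret by the population regret in the original coordinates, leaving one deterministic integral to compute. The proof covers infinite sample spaces, non-global minima and the limit laws.

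## 1 Introduction

Why should a posterior built from noisy trajectories be governed by the geometry of a regret function that the learner never sees? Elliott et al. (2026) prove that it is, and use this to predict stagewise development in reinforcement learning (RL). They resolve the singularities of the regret, put the sampling noise into a standard form in each chart, and appeal to Watanabe (2009, 2013) for the asymptotics of the resulting random integrals.

We treat the noise and the geometry separately. Let $K$ and $K_n$ be the population and empirical regret, each centered at a local minimum. The leading asymptotics need only one fact about the noise:
$$|K_n-K|\le \zeta_n\sqrt{K/n},\qquad \zeta_n=O_{\mathrm P}(1),$$
which improves to $\zeta_nK/\sqrt n$ at an optimal parameter. This can be proved without knowing anything about the singularities of $K$.

The theorem is stated in Section 3, and its proof makes three contributions.

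1. In Appendix A.1, we prove **a domination lemma for random power series**, which gives both forms of the inequality.
2. In Appendices A.2 and A.3, we obtain **the free energy formula and the widely applicable Bayesian information criterion (WBIC)** from one substitution and the mean value theorem.
3. In Appendix A.4, we deduce **the standard form and the limit law of the evidence** from a central limit theorem for Taylor coefficients.

The original statement needs one correction. It asserts the WBIC formula for every small open neighborhood, and this is false for some neighborhoods with oscillating boundary (Appendix B). We prove the formula for a class containing all semianalytic and subanalytic neighborhoods. For any other neighborhood we show that it holds exactly when its noiseless version does.

## 2 Background

This section fixes the inference problem and the class of neighborhoods.

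### 2.1 The Generalized Posterior

Let $W$ be a $d$-dimensional real analytic manifold with corners, with a volume form $dw$ and a positive continuous prior density $\phi$. Let $x_1,x_2,\dots$ be independent samples from positive probability densities $q_1,q_2,\dots$ on a measure space $(X,dx)$. Given a function $\ell(w,x)$, integrable in $x$, define the loss and its importance sampling estimator by
$$G(w)=\int_X\ell(w,x)\,dx,\qquad G_n(w)=\frac1n\sum_{i=1}^n\frac{\ell(w,x_i)}{q_i(x_i)}.$$

Elliott et al. take $\ell(w,x)=g(x)q_w(x)-h(x)$ and $q_i=q_{w_i}$ for behavior parameters $w_i$. In RL, $X$ is the set of reachable trajectories, $q_w$ is the trajectory density of the policy $w$, $g$ is the regret of a trajectory, and $h=0$. Supervised learning with model $p_w$ and true density $q$ is the case $\ell=q\log(q/p_w)$, $q_i=q$.

For $\beta>0$ the *evidence* of $U\subseteq W$ is
$$Z_{n,\beta}(U)=\int_Ue^{-n\beta G_n(w)}\phi(w)\,dw .$$
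We write $\mathbb E^\beta_{n,U}$ for expectation under the density $e^{-n\beta G_n}\phi/Z_{n,\beta}(U)$ on $U$. Fix a local minimum $w_0$ of $G$ and set
$$K=G-G(w_0),\qquad K_n=G_n-G_n(w_0)=\frac1n\sum_{i=1}^nf_i,\qquad f_i(w)=\frac{\ell(w,x_i)-\ell(w_0,x_i)}{q_i(x_i)}. \tag{1}$$
Thus $\mathbb Ef_i(w)=K(w)$. We assume that $K$ is not identically zero near $w_0$, so that its learning coefficient $\lambda$ and multiplicity $m$ are defined. Appendix A.2 recalls how they are read off from a resolution.

### 2.2 Tame Neighborhoods

Work in coordinates at $w_0$. An *arc* is a curve $\gamma(\varepsilon)=A(\varepsilon^{e_1},\dots,\varepsilon^{e_j})$ in $\mathbb R^d$, defined for small $\varepsilon>0$, where $A$ is analytic near $0$ and the exponents are positive reals. If $P$ is analytic near $A(0)$, then $P(\gamma(\varepsilon))$ is an absolutely convergent series in real powers of $\varepsilon$, with finitely many exponents below any bound. Collecting terms shows that, as $\varepsilon\to0$,
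$$P(\gamma(\varepsilon))\equiv0\qquad\text{or}\qquad P(\gamma(\varepsilon))\sim c\,\varepsilon^{e}\ \text{ for some } c\ne0,\ e\ge0. \tag{2}$$

**Definition 2.1.** A set $U$ is *tame* if, for every arc $\gamma$, the indicator $1_U(\gamma(\varepsilon))$ is constant for small $\varepsilon$.

By (2), every semianalytic set is tame, and in particular so are balls and boxes. Bounded subanalytic sets, such as images of closed cubes under resolution charts, are also tame, because the real field with restricted analytic functions and $\exp$ is o-minimal (van den Dries and Miller, 1994).

## 3 The Free Energy Formula

This section states the main theorem of Elliott et al. in its general three-part form (their Appendix D). Parts 2 and 3 contain the theorem on Markov decision problems in their Section 4.

**Assumption 3.1** (Analyticity). In coordinates centered at $w_0$, we have $\ell(w,x)-\ell(w_0,x)=\sum_\alpha c_\alpha(x)w^\alpha$ on a fixed neighborhood, for almost every $x$. There are $\delta,M,R>0$ such that $\|c_\alpha/q_i\|_{L^{2+\delta}(q_i)}\le MR^{|\alpha|}$ for all $i$ and $\alpha$.

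**Assumption 3.2.** One of the following holds for all $w$ near $w_0$.

- **(P)** *Positivity at an optimum:* $G(w_0)=0$, and $\ell(w,\cdot)\ge0$ almost everywhere.
- **(V)** *Relatively finite variance:* $\mathbb E f_i(w)^2\le CK(w)$ for all $i$, with $C$ constant.

We say that *the densities converge* if $q_i$ tends pointwise to a positive probability density. This is needed only for limit laws.

These conditions follow from the hypotheses of Elliott et al. They assume that $\ell(w,x)/q_{w'}(x)$ is $L^s$-valued analytic for some $s>2$, uniformly on a compact set containing the $w_i$. Covering that set by finitely many polydiscs of absolute convergence gives Assumption 3.1. Their sign assumption gives (P) at every optimal parameter, and their variance condition is (V). Their behavior parameters converge to an interior point, so the densities converge.

For finite $X$ and analytic $\ell$, condition (V) alone bounds $1/q_i(x)$ wherever $\ell(\cdot,x)$ is nonconstant. It therefore gives Assumption 3.1 for an arbitrary behavior sequence.

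**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is an open neighborhood $U'$ of $w_0$ such that all open neighborhoods $U\subseteq U'$ of $w_0$ have the same learning coefficient $\lambda$ and multiplicity $m$, and the following hold.*

1. ***Standard form.*** *Suppose (P) holds and the densities converge. In any chart of a log resolution $\varpi$ over $U'$ with $G(\varpi(u))=u^{2k}$,*
$$G_n(\varpi(u))=u^{2k}-n^{-1/2}u^k\xi_n(u),$$
*where $\xi_n$ converges in distribution to a centered Gaussian process, uniformly on compact subsets of the chart.*

2. ***Evidence.*** *For fixed $\beta>0$,*
$$Z_{n,\beta}(U)=C_n\,e^{-n\beta G_n(w_0)}\,n^{-\lambda}(\log n)^{m-1},\qquad \log C_n=O_{\mathrm P}(1).$$
*Suppose $U$ is tame. Under (P), $C_n$ converges in probability to a positive constant. Under (V), if the densities converge, $C_n$ converges in distribution to a positive random variable.*

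3. ***Expected total loss.*** *Let $U$ be tame and let $\beta=\beta(n)$ satisfy $n\beta\to\infty$. If (P) holds or $\beta\to0$, then*
$$\mathbb E^\beta_{n,U}[nG_n]=nG_n(w_0)+\frac\lambda\beta+o_{\mathrm P}(\beta^{-1}).$$

The proof is in Appendix A. Besides textbook analysis and probability, it uses the Noetherian property of convergent power series, Krull's intersection theorem, and Hironaka's theorem. Hironaka's theorem is applied only to the deterministic function $K$ and the boundary of $W$, where it already serves to define $\lambda$ and $m$.

## 4 Discussion

This section compares the two proofs and credits the ideas taken from earlier work.

### 4.1 Comparison with the Original Proof

| Step | Elliott et al. | This paper |
|---|---|---|
| Size of the noise | A recursion for higher moments, a gradient bound, and Arzelà–Ascoli | The variance of each Taylor coefficient, (4) |
| Vanishing of the noise with $K$ | Separate divisibility arguments for (P) and (V) in resolution charts | Lemma A.1, in the original coordinates |
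| Evidence | Watanabe (2009, Thm. 6.7), which rests on Mellin transforms and state densities | Dominated convergence, Lemma A.5 |
| Expected total loss | Watanabe (2013, Thm. 4) | The mean value theorem, Proposition A.6 |

The original proof derives Parts 2 and 3 from a standard form and its Gaussian limit. Here the standard form is a short corollary on which nothing depends. The free energy formula and WBIC need no central limit theorem. For finite Markov decision problems they need no commutative algebra either (Remark A.3).

### 4.2 Related Work

The formulas for identically distributed data are due to Watanabe (2009, 2013, 2018). Bounding $(K_n-K)/\sqrt K$ uniformly by means of analyticity, and then trapping the evidence between deterministic integrals, goes back to Watanabe (2001). Elliott et al. derive such a sandwich from the standard form in their Appendix E.

The closest earlier simplification is that of Bhattacharya, Pati and Plummer (2020), who replace Mellin transforms by gamma and Dirichlet variables. The substitution in Lemma A.5 is theirs. They start from an identically distributed model already in normal crossings form, and their limit theorem assumes that the normalized noise is Lipschitz and sub-Gaussian. The deterministic asymptotics are classical (Arnold et al., 1988), and our reduction to cubes follows Lin (2017). Among recent works, Wang and Yang (2026) prove nonasymptotic PAC-Bayes bounds for singular Gibbs posteriors, and Jin (2026) studies singular posteriors through the standard form.

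The closedness of analytic ideals used in Lemma A.1 goes back to Cartan (1944), and its derivation from Krull's theorem is standard. The uniformity step is the Banach–Steinhaus argument. We are not aware of an earlier use of these two facts to control the noise in singular learning theory.

## 5 Conclusion

Positivity and relatively finite variance both bound the mean size of a single sample's contribution to the loss. For analytic functions such a bound holds pathwise. The free energy formula and WBIC then reduce to one integral of the population regret.

## Appendix A: Proof of the Main Theorem

Choose coordinates with $w_0=0$ in which $W$ is locally the set $S\subseteq(-1,1)^d$ where certain coordinates, possibly none, are nonnegative. Absorb the density of the volume form into $\phi$. After dilating the coordinates, we may suppose that both assumptions hold on all of $S$, that $0\le K\le1$ on $S$, and that $R=1/2$. Neighborhoods are open neighborhoods of $0$ in $S$, and $C$ denotes a constant that may change from line to line.

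### A.1 Controlling the Error Term

Put $\omega=K$ if (P) holds and $\omega=\sqrt K$ otherwise, so that $K\le\omega\le\sqrt K$. Then
$$\mathbb E|f_i(w)|\le C\,\omega(w)\qquad(w\in S). \tag{3}$$
Under (V) this is the Cauchy–Schwarz inequality. Under (P), the function $\ell(w_0,\cdot)$ is nonnegative with integral zero, so it vanishes almost everywhere. Hence $G_n(w_0)=0$ and $f_i(w)\ge0$ almost surely, and $\mathbb E|f_i(w)|=K(w)$.

Let $\mathcal H$ be the Hilbert space of real power series $p=\sum p_\alpha w^\alpha$ with $\|p\|^2=\sum p_\alpha^2<\infty$. These series converge on $(-1,1)^d$, and evaluation at each point there is continuous. By Assumption 3.1, each $f_i$ is a square-integrable random element of $\mathcal H$, with mean $K$. Set $\Xi_n=\sqrt n\,(K_n-K)$. By independence its coefficients satisfy
$$\mathbb E\,\Xi_{n,\alpha}^2=\frac1n\sum_{i=1}^n\operatorname{Var}(f_{i,\alpha})\le M^24^{-|\alpha|}. \tag{4}$$
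In particular $\|\Xi_n\|=O_{\mathrm P}(1)$.

The ring $\mathcal O$ of real power series convergent near $0$ is a Noetherian local ring (Grauert and Remmert, 1971, Ch. I). Krull's intersection theorem (Atiyah and Macdonald, 1969, Cor. 10.19) therefore gives $J=\bigcap_j(J+\mathfrak m^j)$ for every ideal $J$. Here $\mathfrak m^j$ consists of the series with no terms of degree below $j$.

**Lemma A.1** (Domination). *Let $\omega:S\to[0,\infty)$ be any function. Let $E$ be the space of $p\in\mathcal H$ such that $|p|$ is at most a constant multiple of $\omega$ on some neighborhood.*

*(a) $E$ is closed in $\mathcal H$.*

*(b) There are a constant $N$ and a neighborhood $U'$ such that $|p|\le N\|p\|\,\omega$ on $U'$ for all $p\in E$.*

*(c) If $f$ is a random element of $\mathcal H$ with $\mathbb E\|f\|<\infty$ and $\mathbb E|f(w)|\le C\omega(w)$ on $S$, then $f\in E$ almost surely.*

*Proof.* (a) The series in $\mathcal O$ that are bounded in absolute value by a multiple of $\omega$ on some neighborhood form an ideal $J$. So $E=\bigcap_j\mathcal H\cap(J+\mathfrak m^j)$. Membership in $J+\mathfrak m^j$ is a linear condition on the finitely many coefficients of degree below $j$, and is therefore closed.

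(b) The sets
$$E_j=\{p\in E:\ |p(w)|\le j\,\omega(w)\text{ for all }w\in S\text{ with }|w|<1/j\}$$
are closed, convex and symmetric, and they cover the complete space $E$. By Baire's theorem some $E_j$ has an interior point, and hence contains a closed ball of some radius $\rho$ about $0$. Take $N=j/\rho$ and $U'=\{w\in S:|w|<1/j\}$.

(c) Let $e\in E^\perp$ and put $p=\mathbb E[\operatorname{sign}\langle f,e\rangle\, f]\in\mathcal H$. Then $|p(w)|\le\mathbb E|f(w)|\le C\omega(w)$, so $p\in E$. Therefore $\mathbb E|\langle f,e\rangle|=\langle p,e\rangle=0$. Letting $e$ run through a countable orthonormal basis of $E^\perp$ gives $f\in E^{\perp\perp}=E$ almost surely. ∎

From now on $E$, $N$ and $U'$ refer to the function $\omega$ in (3).

**Corollary A.2.** *Almost surely $\Xi_n\in E$, and*
$$|K_n-K|\le\frac{\zeta_n}{\sqrt n}\,\omega\quad\text{on }U',\qquad\text{where }\zeta_n=N\|\Xi_n\|=O_{\mathrm P}(1). \tag{5}$$

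*Proof.* We have $f_i\in E$ by (3) and part (c), and $K\in E$ because $0\le K\le\omega$. So $\Xi_n\in E$, and part (b) applies. ∎

**Remark A.3.** For finite $X$ the lemma is unnecessary. In that case (3) reads $\sum_x|\ell(w,x)-\ell(w_0,x)|\le C\omega(w)$, and one can take $E$ to be the span of the finitely many functions $\ell(\cdot,x)-\ell(w_0,x)$. For general $X$, the lemma also shows that (P) implies (V), since $|f_i|\le N\|f_i\|K$ on $U'$.

### A.2 Resolution of Singularities and the Population Integral

Nothing in this subsection is random.

**Theorem A.4** (Hironaka, 1964; in this form, Lin, 2017, Thm. 2.2 and Cor. 2.3). *Let $P_1,\dots,P_l$ be nonconstant analytic functions near $0\in\mathbb R^d$ that vanish at $0$. There is a proper analytic map $\varpi$ from a $d$-dimensional analytic manifold onto a small open set containing $0$, which is an isomorphism away from the zeros of $P_1\cdots P_l$. Each point of $\varpi^{-1}(0)$ is the center of a chart in which every $P_j\circ\varpi$, and the Jacobian determinant of $\varpi$, is a monomial times a nowhere vanishing analytic function.*

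Apply this to $K$ and the coordinates that cut out $S$. In each chart, absorb the absolute value of the nonvanishing factor of $K\circ\varpi$ into one coordinate, and rescale so that the chart contains $[-1,1]^d$. Finitely many of the open cubes cover the compact fiber $\varpi^{-1}(0)$. Take a subordinate partition of unity near the fiber, with each member positive at the center of its chart.

Each open orthant of a chart maps either into $S$ or into its complement. Keep those of the first kind, and reflect them to be positive. By properness we can shrink $U'$ to a box over which the partition sums to $1$. For bounded Borel $\Psi$ vanishing outside $U'$, this gives a finite sum
$$\int_S\Psi\,\phi\,dw=\sum_{\text{cubes}}\int_{(0,1)^d}\Psi(\varpi(u))\,b(u)\,u^h\,du,\qquad K(\varpi(u))=\kappa u^a. \tag{6}$$
On each cube, $b\ge0$ is continuous on $[0,1]^d$, $b(0)>0$, $\varpi(0)=0$, $a\ne0$, and $0<\kappa\le1$.

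For each cube let $\lambda'=\min_j(h_j+1)/a_j$, and let $m'$ be the number of indices attaining the minimum. The *learning coefficient* $\lambda$ is the least $\lambda'$, and the *multiplicity* $m$ is the greatest $m'$ among cubes with $\lambda'=\lambda$. Every neighborhood contains the image of the corner at $0$ of every cube, so this pair is the same for all $U\subseteq U'$. Write
$$r(t)=t^{-\lambda}(\log t)^{m-1}.$$

**Lemma A.5.** *There is a finite measure $\nu$ on a family of arcs in $S$, each satisfying $K(\gamma(\varepsilon))=\varepsilon$ and having its limit in $S$, with the following properties.*

*(a) For every neighborhood $U$, the arcs that eventually stay in $U$ have mass $\nu_U>0$.*

*(b) Let $F$ be a Borel function on $[0,\infty)\times S$ that vanishes for $w\notin U'$ and satisfies $|F(s,w)|\le Ce^{-s/2}$. Suppose $F(s,\gamma)=\lim_{\varepsilon\to0}F(s,\gamma(\varepsilon))$ exists for every $s>0$ and every arc of the family. Then*
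$$\lim_{t\to\infty}\frac1{r(t)}\int_SF(tK(w),w)\,\phi\,dw=\int\!\!\int_0^\infty F(s,\gamma)\,s^{\lambda-1}\,ds\,d\nu(\gamma).$$

*Proof.* Fix a cube and write $u=(y,z)$, where $y=(u_1,\dots,u_{m'})$ collects the coordinates attaining $\lambda'$. Put $\kappa_z=\kappa\prod_{j>m'}u_j^{a_j}\le1$.

Substitute $v_j=-a_j\log y_j$, so that $y_j^{h_j}dy_j$ becomes $a_j^{-1}e^{-\lambda'v_j}dv_j$. Write $v=L\theta$ with $L>0$ and $\theta$ in the simplex $\{\theta_j>0,\ \sum\theta_j=1\}$. Then $dv=L^{m'-1}dL\,d\theta$, where $d\theta=d\theta_1\cdots d\theta_{m'-1}$ is a unit point mass if $m'=1$. In terms of $\varepsilon=\kappa_ze^{-L}=K(\varpi(u))$, which ranges over $(0,\kappa_z)$, we get
$$u^h\,du=\varepsilon^{\lambda'-1}\Big(\log\frac{\kappa_z}{\varepsilon}\Big)^{m'-1}d\varepsilon\,d\mu,\qquad d\mu=\frac{\kappa^{-\lambda'}}{a_1\cdots a_{m'}}\prod_{j>m'}u_j^{h_j-\lambda'a_j}\,d\theta\,dz .$$
The measure $\mu$ is finite, because $h_j-\lambda'a_j>-1$ for $j>m'$.

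For fixed $(\theta,z)$, the point $u(\varepsilon)$ has coordinates $y_j=(\varepsilon/\kappa_z)^{\theta_j/a_j}$. So $\gamma(\varepsilon)=\varpi(u(\varepsilon))$ is an arc tending to $\varpi(0,z)$. Setting $\varepsilon=s/t$, the cube contributes $t^{-\lambda'}(\log t)^{m'-1}$ times
$$\int\!\!\int_0^{t\kappa_z}F\big(s,\gamma(s/t)\big)\,b\big(u(s/t)\big)\left(\frac{\log(t\kappa_z/s)}{\log t}\right)^{m'-1}s^{\lambda'-1}\,ds\,d\mu .$$
For $t\ge e$ the ratio of logarithms lies between $0$ and $1+|\log s|$, and it tends to $1$. By dominated convergence the double integral tends to
$$\int\!\!\int_0^\infty F(s,\gamma)\,s^{\lambda'-1}\,ds\;b(0,z)\,d\mu .$$

Cubes with $(\lambda',m')\ne(\lambda,m)$ thus contribute $o(r(t))$. Taking $\nu$ to be the sum of $b(0,z)\,d\mu$ over the remaining cubes proves (b). For small $z$ we have $b(0,z)>0$ and $\varpi(0,z)\in U$, which proves (a). ∎

For a tame neighborhood $U\subseteq U'$, the choice $F(s,w)=1_U(w)s^je^{-s}$ gives
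$$\int_U(tK)^je^{-tK}\phi\,dw\sim\nu_U\,\Gamma(\lambda+j)\,r(t),\qquad j=0,1. \tag{7}$$
An arbitrary neighborhood $U\subseteq U'$ lies between two boxes, and $r(ct)/r(t)\to c^{-\lambda}$. Hence
$$\int_Ue^{-ctK}\phi\,dw\asymp r(t)\qquad\text{for each fixed }c>0. \tag{8}$$

### A.3 Free Energy and Expected Total Loss

Put $t=n\beta$. Since $\omega\le\sqrt K$, inequality (5) gives
$$|tK_n-tK|\le\sqrt\beta\,\zeta_n\sqrt{tK}\qquad\text{on }U'. \tag{9}$$

**Proposition A.6.** *Suppose that $t\to\infty$, and that (P) holds or $\beta\to0$. Let $H(s)=s^je^{-s}$ with $j\in\{0,1\}$. For every neighborhood $U\subseteq U'$,*
$$\int_UH(tK_n)\,\phi\,dw=\int_UH(tK)\,\phi\,dw+o_{\mathrm P}(r(t)).$$

*Proof.* We have $|tK_n-tK|\le\eta_n(1+tK)$ on $U'$ with $\eta_n=o_{\mathrm P}(1)$. Under (P), take $\eta_n=\zeta_n/\sqrt n$ and use (5). If $\beta\to0$, take $\eta_n=\sqrt\beta\,\zeta_n$ and use (9).

Suppose $s\ge0$ and $|s'-s|\le\eta(1+s)$ with $\eta\le1/4$. Between $s$ and $s'$ we have $|H'|\le C(1+s)e^{-3s/4}$, so the mean value theorem gives
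$$|H(s')-H(s)|\le C\eta\,e^{-s/2}.$$
On the event $\eta_n\le1/4$, whose probability tends to one, the two integrals therefore differ by at most $C\eta_n\int_Ue^{-tK/2}\phi\,dw$. Now apply (8). ∎

*Proof of Theorem 3.3(3).* By (1), and then by Proposition A.6 and (8),
$$\beta\big(\mathbb E^\beta_{n,U}[nG_n]-nG_n(w_0)\big)=\frac{\int_UtK_n\,e^{-tK_n}\phi\,dw}{\int_Ue^{-tK_n}\phi\,dw}=\frac{\int_UtK\,e^{-tK}\phi\,dw}{\int_Ue^{-tK}\phi\,dw}+o_{\mathrm P}(1). \tag{10}$$
This holds for every neighborhood $U\subseteq U'$, so the WBIC formula holds for $U$ exactly when its noiseless version does. For tame $U$, (7) shows that the last ratio tends to $\Gamma(\lambda+1)/\Gamma(\lambda)=\lambda$. ∎

*Proof of Theorem 3.3(2), apart from the limit law.* Here $\beta$ is fixed and $C_n=r(n)^{-1}\int_Ue^{-tK_n}\phi\,dw$. The right side of (9) is at most $\frac12tK+\frac12\beta\zeta_n^2$, so
$$e^{-\beta\zeta_n^2/2}\int_Ue^{-3tK/2}\phi\,dw\ \le\ r(n)\,C_n\ \le\ e^{\beta\zeta_n^2/2}\int_Ue^{-tK/2}\phi\,dw .$$
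By (8), $\log C_n=O_{\mathrm P}(1)$. If (P) holds and $U$ is tame, Proposition A.6 and (7) give $C_n\to\nu_U\Gamma(\lambda)\beta^{-\lambda}$ in probability. ∎

### A.4 Limit Laws

Throughout this subsection the densities converge.

**Lemma A.7.** *The sequence $\Xi_n$ converges in distribution in $E$ to a centered Gaussian element $\Xi$.*

*Proof.* By (4), $\mathbb E\sum_\alpha2^{|\alpha|}\Xi_{n,\alpha}^2\le2^dM^2$. The sets $\{p:\sum_\alpha2^{|\alpha|}p_\alpha^2\le B\}$ are compact in $\mathcal H$, so $(\Xi_n)$ is tight by Markov's inequality.

Let $c$ be a finite linear combination of the $c_\alpha$, and put $Y_i=c(x_i)/q_i(x_i)$. The $Y_i$ converge in distribution by Scheffé's lemma. They are bounded in $L^{2+\delta}$, so their variances converge too. Lyapunov's theorem gives a centered normal limit, possibly degenerate, for $n^{-1/2}\sum_{i\le n}(Y_i-\mathbb EY_i)$.

These sums are exactly the finite linear combinations of coefficients of $\Xi_n$. Hence all subsequential limits of $\Xi_n$ have the same centered Gaussian law. That law is supported on $E$, which is closed. ∎

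*Proof of Theorem 3.3(1).* Theorem A.4 supplies charts with $G\circ\varpi=u^{2k}$. The exponents are even over interior points because $G\ge0$. At the boundary, odd exponents are doubled by $u_j\mapsto u_j^2$, as in Elliott et al.

For $p\in E$ define $Tp(u)=-p(\varpi(u))/u^k$, with value $0$ where $u^k=0$. Since $\omega=K$, Lemma A.1(b) gives $|Tp(u)|\le N\|p\|\,|u^k|$. So $Tp$ is continuous, and $T$ is a bounded linear map into the continuous functions on any compact subset of the chart. Because $G_n=K_n$, the required identity holds with $\xi_n=T\Xi_n$. This converges in distribution to the centered Gaussian process $T\Xi$. ∎

*Proof of the limit law in Theorem 3.3(2).* Let $U$ be tame. For $p\in E$ define
$$\Phi_t(p)=\frac1{r(t)}\int_Ue^{-tK-\sqrt t\,p}\,\phi\,dw,\qquad\text{so that}\qquad C_n=\frac{r(n\beta)}{r(n)}\,\Phi_{n\beta}\big(\sqrt\beta\,\Xi_n\big).$$

Fix $p$. The function $p/\sqrt K$, set to $0$ where $K=0$, is bounded by $N\|p\|$ on $U'$. Along an arc of Lemma A.5 that eventually stays in $U$, it equals $p(\gamma(\varepsilon))/\sqrt\varepsilon$. Being bounded, this converges by (2). Lemma A.5 therefore applies to
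$$F(s,w)=1_U(w)\exp\big(-s-\sqrt s\,p(w)/\sqrt{K(w)}\big)$$
and shows that $\Phi_t(p)$ has a limit $\Phi(p)\in(0,\infty)$.

If $\|p\|,\|p'\|\le B$, the exponentials in $\Phi_t(p)$ and $\Phi_t(p')$ differ by at most
$$N\|p-p'\|\sqrt{tK}\,e^{-tK+NB\sqrt{tK}}\le C_B\|p-p'\|\,e^{-tK/2}.$$
By (8), the maps $\Phi_t$ are Lipschitz on bounded sets, uniformly for large $t$. So $\Phi_t(p_t)\to\Phi(p)$ whenever $p_t\to p$ in $E$.

The extended continuous mapping theorem (van der Vaart, 1998, Thm. 18.11) says that maps with this property preserve convergence in distribution. Together with Lemma A.7 it gives $C_n\to\beta^{-\lambda}\Phi(\sqrt\beta\,\Xi)$ in distribution. ∎

**Remark A.8.** A random leading constant must be understood as a limit in distribution, as in the free energy corollary of Elliott et al. By the Lipschitz bound, deleting finitely many summands from $\Xi_n$ changes $C_n$ by $o_{\mathrm P}(1)$. A limit in probability would therefore be constant, by Kolmogorov's zero–one law.

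## Appendix B: A Neighborhood on Which WBIC Fails

This appendix shows that Theorem 3.3(3) needs some condition on $U$.

Consider one state and two actions, with returns $1$ and $0$. Let $W=[-\frac12,\frac12]\times[0,\frac12]$, and let the policy at $(z,y)$ choose the worse action with probability $y$. Use the uniform prior, the constant behavior parameter $(0,\frac14)$, and $w_0=(0,0)$. Then $K=y$, condition (P) holds, and $\lambda=m=1$.

For small $\rho$ and large $j_0$, the set
$$U=\Big((-\rho,\rho)\times[0,\rho)\Big)\ \cup\ \bigcup_{j\ge j_0}\Big((-2\rho,2\rho)\times\big(2/j!,\ 3/j!\big)\Big)$$
is an arbitrarily small open neighborhood of $w_0$. Take $\beta=1$ and $t=n=j!$, and substitute $s=ty$. The $j$th strip becomes $2<s<3$, and all the others lie in $s<3/(j+1)$ or $s>2j$. For $H(s)=e^{-s}$ or $se^{-s}$, it follows that
$$t\int_UH(tK)\,dw\longrightarrow2\rho\left(\int_0^\infty H(s)\,ds+\int_2^3H(s)\,ds\right)\qquad(j\to\infty).$$
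By (10), along $n=j!$ the quantity $\mathbb E^1_{n,U}[nG_n]-nG_n(w_0)$ converges in probability to
$$\frac{1+\int_2^3se^{-s}\,ds}{1+\int_2^3e^{-s}\,ds}>1=\lambda .$$
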